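\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}{\par\noindent Proof:\ }{\hfill$\Box$\par\medskip}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\At}{\mathit{At}}
\newcommand{\Lit}{\mathit{Lit}}
\newcommand{\lla}{\leftarrow}
\newcommand{\n}{\mathit{not}\;}

\title{A Short Proof of the Trichotomy Theorem on Answer-Set Existence
for Disjunctive Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Truszczy\'nski's \emph{trichotomy} theorem. The
theorem considers all classes of propositional disjunctive logic programs
given by upper bounds on rule arities, and determines for each of them
whether deciding the existence of an answer set is in P, NP-complete or
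$\Sigma_2^P$-complete. We derive all the lower bounds from two
constructions. The first writes a 3CNF formula as a program without
negation. The second guesses a truth assignment and tests an entailment,
and one argument proves it correct whether the guess is made by
disjunction or by negation. Each construction alone gives NP-hardness, and
their composition gives $\Sigma_2^P$-hardness. The proof assumes only
textbook facts on Boolean formulas, and no earlier result on the
complexity of answer sets.
\end{abstract}

\section{Introduction}

Deciding the existence of an answer set (the \emph{EAS problem}) is
$\Sigma_2^P$-complete for propositional disjunctive programs \citep{eg95}
and NP-complete for normal ones \citep{mt91}. These two facts are cases of
a theorem of \citet[Theorem~2]{tru11}. It covers every class of programs
obtained by bounding the numbers of head atoms, positive body atoms and
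negated body atoms in a rule. Four conditions on the bounds put the EAS
problem in P. When they fail, the problem is NP-complete if one of three
further conditions holds, and $\Sigma_2^P$-complete otherwise.

In this paper we prove that theorem in full by a simpler argument. Most of
the work in the original proof, the only one we know of, goes into the
lower bounds. It singles out eight hard classes and shows that every class
in question contains one of them. Four of the eight are handled through
four restricted versions of SAT, one by a dedicated reduction from such a
version, and one by an appeal to the reduction of \citet{mt91}. The last
two rest on modifications of the reduction of \citet{eg95}, whose details
are omitted there.

We replace all of this with an encoding of 3CNF formulas
(Lemma~\ref{lem:cnf}) and a single lemma about answer sets
(Lemma~\ref{lem:main}). That lemma builds a program that guesses a truth
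assignment, turns it into a set of facts, and tests whether these facts and
a given positive program $Q$ entail all atoms of a given set. With $Q$
empty, it yields NP-hardness for every hard class that admits negation.
With $Q$ built from the encoding, it yields $\Sigma_2^P$-hardness, directly
with rules of the required arities. The encoding by itself settles the
classes without negation. No list of hard classes is needed, because each
of the seven conditions, when it fails, supplies one kind of rule for a
reduction.

The devices we use are known. Our upper bounds follow \citet{tru11}, whose
minimality test for one of the classes we apply to the others as well; that
class was studied further by \citet{ftw15}. Lemma~\ref{lem:cnf} is the
folklore renaming of literals, as in \citet[Lemma~3]{tru11}. For empty $Q$,
the disjunctive form of our program is close to the one in
\citet[Lemma~4(2)]{tru11}, and to reductions for the problem of extending a
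set to a minimal vertex cover \citep{bgh98,cfk18}. Trading a disjunction
for normal rules is known as shifting \citep{bd94}. Testing a universal
statement by saturation is due to \citet{eg95}, and \citet{ep06} used it
to combine general guess and check programs. Our contribution is
Lemma~\ref{lem:main}, which lets one short argument serve all the
reductions that involve negation, and the derivation of the theorem from
it. Related classifications exist for satisfiability \citep{sch78} and for
inference from minimal models \citep{dhn12}, but we do not rely on them.

Throughout, programs are finite and propositional. Statements of
\citet{tru11} are numbered as in the arXiv version.

\section{Preliminaries}

A \emph{program} is a finite set of \emph{rules}
\[
a_1|\ldots|a_k\lla b_1,\ldots,b_m,\n c_1,\ldots,\n c_n,
\]
built from propositional atoms, with $k,m,n\geq 0$. The rule displayed has
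\emph{arity} $[k,m,n]$. It is a \emph{constraint} if $k=0$, \emph{proper}
if $k\geq1$, and \emph{positive} if $n=0$. A set of atoms satisfies it
unless the set contains every $b_i$, no $c_i$ and no $a_i$. A \emph{model}
of a program is a set satisfying all its rules. We write $\At(P)$ for the
set of atoms of a program $P$, and $\overline{P}$ for the set of its proper
rules.

The \emph{reduct} $P^M$ contains $a_1|\ldots|a_k\lla b_1,\ldots,b_m$ for
each rule of $P$ none of whose atoms $c_i$ is in $M$. The set $M$ is an
\emph{answer set} of $P$ if it is an inclusion-minimal model of $P^M$
\citep{gl91}. Directly from these definitions, answer sets are subsets of
$\At(P)$, and $M$ is a model of $P^M$ exactly when it is a model of $P$. A
positive program equals each of its reducts, so it has an answer set if and
only if it has a model.

Let $\calA$ be the set of triples over $\{0,1,\ldots\}\cup\{\infty\}$. We
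put $[k,m,n]\preceq[k',m',n']$ if $k\leq k'$, $m\leq m'$, $n\leq n'$, and
$k=0$ implies $k'=0$. For $\Delta,\Theta\subseteq\calA$, the notation
$\Delta\preceq\Theta$ means that each member of $\Delta$ is $\preceq$ some
member of $\Theta$. We say that $\Delta$ \emph{allows} an arity $\alpha$,
and the rules of that arity, if $\{\alpha\}\preceq\Delta$. The class
$\calF(\Delta)$ consists of the programs all of whose rules are allowed by
$\Delta$. An instance of the EAS problem for $\calF(\Delta)$ is a program
from this class. Deleting a repeated atom from a head or a repeated literal
from a body keeps a rule allowed, so repetitions are harmless.

For a set $V$ of variables, $\Lit(V)=\{v,\bar v\mid v\in V\}$ is the set of
literals over $V$, and $\bar\ell$ is the complement of a literal $\ell$. An
\emph{assignment} to $V$ is a subset of $\Lit(V)$ containing exactly one of
$v,\bar v$ for each $v\in V$. In a \emph{3CNF} formula every clause has
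three literals, not necessarily distinct. Hardness refers to
polynomial-time many-one reductions. We use the following classical facts.

\begin{enumerate}
\item[F1.] Satisfiability is in P for sets of Horn clauses (at most one
unnegated variable per clause), hence also for sets of dual Horn clauses
(at most one negated variable per clause), and for sets of clauses with at
most two literals \citep{dg84,apt79}.
\item[F2.] Satisfiability of CNF formulas is in NP, and it is NP-hard for
3CNF formulas \citep{cook71}.
\item[F3.] Given a 3CNF formula $\varphi$ over $V$ and a set $X\subseteq V$,
it is $\Sigma_2^P$-hard to decide whether some assignment to $X$ has no
extension to $V$ that satisfies $\varphi$ \citep{sto76,wra76}. This is the
usual $\exists\forall$ problem for the 3DNF formula $\neg\varphi$.
\end{enumerate}

\section{The Complexity of the EAS Problem}

The classification is stated in terms of seven conditions on a set
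$\Delta\subseteq\calA$:
\[
\begin{array}{ll@{\qquad}ll}
\mbox{(A1)} & \Delta\preceq\{[\infty,\infty,0],[0,0,0]\} &
\mbox{(B1)} & \Delta\preceq\{[1,\infty,\infty],[0,\infty,\infty]\}\\[2pt]
\mbox{(A2)} & \Delta\preceq\{[1,\infty,0],[0,\infty,\infty]\} &
\mbox{(B2)} & \Delta\preceq\{[\infty,1,\infty],[0,\infty,\infty]\}\\[2pt]
\mbox{(A3)} & \Delta\preceq\{[\infty,1,0],[0,1,0]\} &
\mbox{(B3)} & \Delta\preceq\{[\infty,\infty,0],[0,\infty,0]\}\\[2pt]
\mbox{(A4)} & \Delta\preceq\{[k,m,0]\mid k+m\leq2\}. & &
\end{array}
\]
We deal with the upper bounds first.

\begin{lemma}\label{lem:upper}
The EAS problem for $\calF(\Delta)$ is in $\Sigma_2^P$. It is in
$\mathrm{NP}$ if one of (B1)--(B3) holds, and in $\mathrm{P}$ if one of
(A1)--(A4) holds.
\end{lemma}
\begin{pf}
Let $P\in\calF(\Delta)$. Under (B3), (A1), (A3) or (A4), $P$ is positive,
so the question is whether $P$, read as a set of clauses, is satisfiable.
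That problem is in NP. Under (A1), $\At(P)$ is a model unless $P$ contains
the empty rule, which no set satisfies. Under (A3) the clauses are dual
Horn, and under (A4) they have at most two literals, so F1 applies.

For arbitrary $P$, note that a positive constraint satisfied by $M$ is
satisfied by all subsets of $M$. Hence $M\subseteq\At(P)$ is an answer set
if and only if it is a model of $P$ and no proper subset of it is a model
of $\overline{P}^M$. The latter says that for each $a\in M$ the positive
program
\[
\overline{P}^M\cup\{\lla a\}\cup\{\lla b\mid b\in\At(P)\setminus M\}
\]
has no model. Guessing $M$ and passing these tests to an NP oracle gives
membership in $\Sigma_2^P$. The tested programs are Horn under (B1) and
dual Horn under (B2), so there, by F1, no oracle is needed. Under (A2),
$\overline{P}^M=\overline{P}$ is a set of proper Horn rules. Its least
model, found by forward chaining, is the only candidate for $M$, and it
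remains to check whether this set satisfies $P$.
\end{pf}

We turn to the two constructions behind the lower bounds. Let $\varphi$ be
a 3CNF formula over $V$ and let $j\in\{0,1,2,3\}$. We regard the elements
of $\Lit(V)$ as atoms and take one more atom $w$. The positive program
$K_j(\varphi)$ consists of the rules
\[
\begin{array}{ll}
v\,|\,\bar v\lla\qquad\mbox{and}\qquad w\lla v,\bar v\qquad
  & \mbox{for each $v\in V$,}\\[3pt]
\ell_1|\ldots|\ell_j\lla\bar\ell_{j+1},\ldots,\bar\ell_3
  & \mbox{for each clause $\ell_1\vee\ell_2\vee\ell_3$ of $\varphi$.}
\end{array}
\]
Their arities are $[2,0,0]$, $[1,2,0]$ and $[j,3-j,0]$.

\begin{lemma}\label{lem:cnf}
A subset of $\Lit(V)$ is a model of $K_j(\varphi)$ if and only if it is an
assignment to $V$ that satisfies $\varphi$.
\end{lemma}
\begin{pf}
As $w$ is not in the subset, the rules in the first line say that the
subset is an assignment. An assignment violates a rule in the second line
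exactly when it contains none of $\ell_1,\ell_2,\ell_3$.
\end{pf}

The second construction is assembled from two kinds of parts, each
available in two forms. A \emph{link} between atoms $a$ and $b$ is either
of the programs
\[
\{a\,|\,b\lla\}\qquad\mbox{and}\qquad\{a\lla\n b;\ \ b\lla\n a\}.
\]
A \emph{demand} for an atom $t$ is either of the rules
\[
\lla\n t\qquad\mbox{and}\qquad t\lla\n t.
\]
We need only three properties, and they hold for both forms. Let
$N\subseteq M$.

\begin{enumerate}
\item[L1.] If $N$ contains one end of a link, then $N$ satisfies the reduct
of the link with respect to $M$.
\item[L2.] If $N$ satisfies that reduct and one end of the link is outside
$M$, then the other end is in $N$.
\item[D.] If $t\notin M$, then $M$ violates a demand for $t$. If $t\in M$,
the demand contributes nothing to the reduct with respect to $M$.
\end{enumerate}
These are immediate for demands and for the disjunctive link. For the other
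link, if $a\in N$ then the reduct contains no rule except possibly
$a\lla$, which gives L1. If $b\notin M$ then it does contain $a\lla$, which
gives L2.

Now let $T$ be a finite set of atoms, and let $Q$ be a program consisting of
proper positive rules with atoms in $T$. Let $X$ be a finite set of
variables, and let a set $S(\ell)\subseteq T$ be given for each
$\ell\in\Lit(X)$. For an assignment $I$ to $X$ put
$S(I)=\bigcup_{\ell\in I}S(\ell)$. We say that $I$ \emph{saturates} $T$ if
\[
\mbox{$Q$ has no model $N$ with $S(I)\subseteq N\subsetneq T$.}
\]
In other words, $S(I)$ and $Q$ together entail every atom of $T$.

\begin{lemma}\label{lem:main}
Let $T$, $Q$, $X$ and $S$ be as above, and take a new atom $f_\ell$ for each
$\ell\in\Lit(X)$. Let $P$ consist of $Q$, a demand for each atom of $T$
and, for each $\ell\in\Lit(X)$, a link between $f_\ell$ and each atom of
$S(\ell)\cup\{f_{\bar\ell}\}$. Then $P$ has an answer set if and only if
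some assignment to $X$ saturates $T$.
\end{lemma}
\begin{pf}
We read $f_\ell$ as ``$\ell$ is false,'' and for an assignment $I$ to $X$
we put $F_I=\{f_{\bar\ell}\mid\ell\in I\}$. Both directions use the
following observation.
\begin{quote}
$(*)$\ \ If $F_I\cup T\subseteq M$ and $N$ is a model of $Q$ with
$S(I)\subseteq N\subseteq T$, then $F_I\cup N$ is a model of $P^M$.
\end{quote}
Indeed, $F_I\cup N$ satisfies $Q$, which mentions no atom $f_\ell$, and the
demands disappear by D. The set $F_I\cup N$ contains $f_\ell$ if
$\ell\notin I$, and includes $S(\ell)\cup\{f_{\bar\ell}\}$ if $\ell\in I$.
So it contains an end of every link, and L1 applies.

\smallskip\noindent
($\Rightarrow$) Let $M$ be an answer set of $P$. By D, $T\subseteq M$. By
L2 with $N=M$, the set $M$ contains $f_x$ or $f_{\bar x}$ for each
$x\in X$. Hence $F_I\subseteq M$ for some assignment $I$. If $I$ did not
saturate $T$, then $(*)$ would give a model of $P^M$ properly contained in
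$M$.

\smallskip\noindent
($\Leftarrow$) Let $I$ saturate $T$, and put $M=F_I\cup T$. The rules of
$Q$ are proper, so $T$ is a model of $Q$, and by $(*)$, $M$ is a model of
$P^M$. Let $M'\subseteq M$ be any model of $P^M$. For each $\ell\in I$ we
have $f_\ell\notin M$, so L2 gives
$S(\ell)\cup\{f_{\bar\ell}\}\subseteq M'$. Thus $F_I\subseteq M'$, and
$M'\cap T$ is a model of $Q$ that includes $S(I)$. Since $I$ saturates $T$,
we get $M'\cap T=T$. Therefore $M'=M$, and $M$ is an answer set.
\end{pf}

The program $P$ can be written down in polynomial time, and we may choose
whichever forms of links and demands $\Delta$ allows. Links need
$[2,0,0]$ or $[1,0,1]$, and demands need $[0,0,1]$ or $[1,0,1]$. We can now
prove the theorem. It was originally stated for finite $\Delta$, but
finiteness plays no role in the argument.

\begin{theorem}[\citealp{tru11}]\label{thm:main}
Let $\Delta\subseteq\calA$. The EAS problem for $\calF(\Delta)$ is
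\begin{enumerate}
\item[(A)] in $\mathrm{P}$, if one of (A1)--(A4) holds;
\item[(B)] $\mathrm{NP}$-complete, if none of (A1)--(A4) holds but one of
(B1)--(B3) does;
\item[(C)] $\Sigma_2^P$-complete, if none of the seven conditions holds.
\end{enumerate}
\end{theorem}
\begin{pf}
Lemma~\ref{lem:upper} gives the upper bounds. For the lower bounds, let
$\varphi$ be a 3CNF formula over $V$. When a condition fails, some triple
$[k,m,n]\in\Delta$ lies below none of the triples that the condition lists.
We call it a \emph{witness} against the condition. A witness against (B3)
has $n\geq1$, so it lies above $[0,0,1]$ or $[1,0,1]$. Thus, if (B3) fails,
$\Delta$ allows demands.

\smallskip\noindent
\emph{Case (B), when (B3) fails.} A witness against (A2) has $k\geq2$, or
has $k,n\geq1$. So $\Delta$ allows links as well as demands. Apply
Lemma~\ref{lem:main} with $X=V$ and $Q=\emptyset$, letting $T$ be the set
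of clauses of $\varphi$, regarded as atoms, and $S(\ell)$ the set of clauses
that contain $\ell$. An assignment $I$ saturates $T$ exactly when $S(I)=T$,
that is, when $I$ satisfies $\varphi$. NP-hardness follows by F2.

\smallskip\noindent
\emph{Case (B), when (B3) holds.} Now every triple of $\Delta$ has $n=0$,
and the four witnesses supply the following arities.
\[
\begin{array}{c@{\qquad}l@{\qquad}l}
\mbox{a witness against} & \mbox{has} & \mbox{so $\Delta$ allows}\\ \hline
\mbox{(A1)} & k=0,\ m\geq1 & [0,1,0]\\
\mbox{(A2)} & k\geq2 & [2,0,0]\\
\mbox{(A3)} & m\geq2 & [1,2,0]\mbox{ or }[0,2,0]\\
\mbox{(A4)} & k+m\geq3 & [j,3-j,0],\mbox{ where } j=\min(k,3)
\end{array}
\]
Take the program $K_j(\varphi)\cup\{\lla w\}$. If $[1,2,0]$ is not allowed,
erase $w$ from the heads, which changes no models because $\lla w$ is
present. The result is a positive program in $\calF(\Delta)$. By
Lemma~\ref{lem:cnf} it has a model, and hence an answer set, exactly when
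$\varphi$ is satisfiable. NP-hardness follows by F2.

\smallskip\noindent
\emph{Case (C).} A witness against (B1) has $k\geq2$, and one against (B2)
has $k\geq1$ and $m\geq2$. So $\Delta$ allows $[2,0,0]$ and $[1,2,0]$, and
therefore also links and $[1,1,0]$. It allows demands because (B3) fails.
Given $X\subseteq V$, apply Lemma~\ref{lem:main} with
\[
T=\Lit(V)\cup\{w\},\qquad
Q=K_1(\varphi)\cup\{\ell\lla w\mid\ell\in\Lit(V)\},\qquad
S(\ell)=\{\ell\}.
\]
The rules of $Q$ are proper, positive and allowed by $\Delta$. A model of
$Q$ that contains $w$ includes $T$. Hence, by Lemma~\ref{lem:cnf}, the
models of $Q$ properly contained in $T$ are exactly the assignments to $V$
that satisfy $\varphi$. Since $S(I)=I$, an assignment $I$ to $X$ saturates
$T$ if and only if none of its extensions satisfies $\varphi$. By F3, the
EAS problem is $\Sigma_2^P$-hard.
\end{pf}

\section{The Case of Credulous and Skeptical Reasoning}

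The proof of Theorem~\ref{thm:main} is complete, and we add two remarks on
related tasks. First, the same reductions give the classification of
credulous reasoning in \citet[Theorem~4]{tru11}, which can be stated as
follows.

\begin{corollary}
Let $\Delta\subseteq\calA$ and $\Delta'=\Delta\cup\{[0,1,0]\}$. Deciding,
for $P\in\calF(\Delta)$ and an atom $a$, whether some answer set of $P$
omits $a$ is in $\mathrm{P}$, $\mathrm{NP}$-complete or
$\Sigma_2^P$-complete according as $\Delta'$ falls under case (A), (B) or
(C) of Theorem~\ref{thm:main}.
\end{corollary}
\begin{pf}
The answer sets of $P\cup\{\lla a\}\in\calF(\Delta')$ are the answer sets
of $P$ that omit $a$, which gives the upper bounds. For the lower bounds,
use the reduction constructed above for $\Delta'$. Every rule it produces
is allowed by $\Delta$, except possibly $\lla w$. If that rule is present,
delete it and let $a=w$. Otherwise let $a$ be a new atom.
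\end{pf}

Second, skeptical reasoning does not follow in the same way.
Lemma~\ref{lem:main} demands a whole set of atoms, and asking for a single
atom can be easier. Let $P\in\calF(\{[2,0,0]\})$, and call an atom $b$ a
\emph{fact} if $P$ contains $b\lla$ or $b\,|\,b\lla$. Then $a$ belongs to
some answer set if and only if $a$ is a fact or shares a rule with an atom
$b\neq a$ that is not a fact. Indeed, facts belong to all models, and for
$b$ as described, $\At(P)\setminus\{b\}$ is a model whose minimal submodels
all contain $a$. Conversely, if $a$ lies in a minimal model $M$, then
$M\setminus\{a\}$ violates some rule. That rule either makes $a$ a fact or
joins $a$ to an atom $b\notin M$, which is not a fact. So deciding whether
all answer sets omit $a$ is in P for this class. Theorem~5 of the arXiv
version of \citet{tru11} places this case among the coNP-complete ones, and
so needs an amendment unless $\mathrm{P}=\mathrm{NP}$. This has no bearing
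on Theorem~\ref{thm:main}.

\section{Discussion}

We obtained all the lower bounds of the trichotomy while reasoning about
reducts of programs with negation in just one construction. The proof also
accounts for the form of the classification. There are two ways to reach
NP-hardness. A class may express arbitrary 3CNF formulas by positive rules,
as in Lemma~\ref{lem:cnf}. Or it may allow links and demands, so that the
difficulty lies in supporting all demanded atoms at once, as in
Lemma~\ref{lem:main}. The second level of the hierarchy is reached when the
first construction can be placed inside the second. For that its rules must
be proper, and this is why $[1,2,0]$ and $[0,2,0]$ are interchangeable in
case (B), whereas case (C) needs $[1,2,0]$.

\citet{tru11} also classifies reasoning with supported models, which we
have not treated. Some of the hard classes there allow neither form of
link, and their hardness comes from rules such as $a\lla a$. It would be
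interesting to know whether a variant of Lemma~\ref{lem:main} covers them
too.

\end{document}
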